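\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\N}{{\mathcal N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}

\title{A Short Proof of Identifiability with Noisy Treatment\\ and No Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When a treatment is recorded with error, its causal effect is usually recovered with the help of side information, such as replicates or instruments. P\"oll\"anen and Marttinen showed that a nonlinear model with Gaussian conditionals is identifiable without such information, even when both noise variances are unknown. Their proof depends on Schennach and Hu's classification of nonidentifiable measurement error models. This paper gives a self-contained proof of about one page. By the Cauchy--Schwarz inequality, two different values of the measurement error variance can explain the same data only if all second differences of the regression function vanish. Nonlinearity therefore determines that variance, and the other parameters follow by deconvolution. The argument also strengthens the result: continuity replaces continuous differentiability, and the restriction on critical points is removed.
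\end{abstract}

\section{Introduction}
\label{sec:introduction}

The causal effect of a treatment $X^*$ on an outcome $Y$ can be computed from observational data by adjusting for the confounders $Z$, provided that all three are observed. Often, however, the data contain only a noisy measurement $X$ of the treatment. The scatter of $Y$ against $X$ then has two sources, the noise in the treatment and the noise in the outcome. Without side information, it is not obvious that the two can be told apart. In the linear-Gaussian model they cannot \citep{reiersol1950}.

In this paper, we study the CEME model (Causal Effect estimation with Measurement Error) of \citet{pollanen2024}. Both noises are additive and Gaussian, and the true treatment is Gaussian given $Z$. The main theorem of that work, its Proposition~1, says that the model is identifiable under two regularity conditions, as long as the regression function is nonlinear in the treatment for some value of $Z$.

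The only earlier proof known to us is the original one. It conditions on $Z$ and applies Theorem~1 of \citet{schennach2013}, which lists the nonidentifiable models under general noise distributions and is obtained by analyzing differential equations for the densities. To apply it, one verifies five of its six assumptions, goes back to its proof to dispense with the remaining one, and excludes an exceptional parametric family. A second cited result then handles the values of $Z$ at which the regression is linear.

Our proof uses neither of these results. It combines three familiar devices. The first is to cancel the noise shared by two candidate models, as in \citet{schennach2013} and \citet{khemakhem2020}. The second is the lower bound on the curvature of a log-density after Gaussian smoothing, known as semi-log-convexity \citep[see e.g.][]{eldan2018}, which we derive in one line. The third is to examine the curvature of the log-density of an additive noise model, as is done in causal discovery \citep{hoyer2009,rolland2022}. Our observation is that the lower bound is uniform in the outcome value, whereas the curvature produced by a nonlinear regression function is unbounded below in that value. Appendix~\ref{app:literature} discusses other related results.

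In summary, this work contributes an elementary proof of the full identifiability theorem for CEME, under weaker assumptions than the original. We also show by example that nonlinearity cannot be replaced by a slope that varies with $Z$.

\section{Methods}

\subsection{Model for causal estimation}
\label{sec:model}

The covariate $Z$ takes values in an arbitrary set, while $X^*$, $X$ and $Y$ are real-valued. Only $X^*$ is hidden. Given $Z=z$, the model is
\begin{align}
X &= X^*+\Delta X, \label{eq:x}\\
Y &= \mu_Y(z,X^*)+\Delta Y, \label{eq:y}
\end{align}
where $X^*$, $\Delta X$ and $\Delta Y$ are mutually independent with
\begin{equation}
X^*\sim\N\big(\mu_{X^*}(z),\sigma^2_{X^*}(z)\big),\qquad
\Delta X\sim\N(0,\tau^2),\qquad
\Delta Y\sim\N(0,\sigma^2).
\label{eq:laws}
\end{equation}
Here $\sigma_{X^*}(z)>0$, and the constants $\tau,\sigma\ge0$ do not depend on $z$. We collect the unknowns in $\theta=(\mu_{X^*},\sigma_{X^*},\mu_Y,\tau,\sigma)$ and write $\Theta$ for the set of all $\theta$ such that $\mu_Y(z,\cdot)$ is continuous for each $z$. When Equations \eqref{eq:x} and \eqref{eq:y} are read as causal mechanisms, the outcome under $do(X^*=x^*)$ has the conditional distribution $\N(\mu_Y(z,x^*),\sigma^2)$. Identifying $\theta$ thus identifies the causal effect.

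\begin{definition}[Identifiability]
\label{def:identifiability}
Two parameters $\theta,\theta'\in\Theta$ are observationally equivalent if, for every $z$, they give the same distribution to $(X,Y)$ conditional on $Z=z$. The model is identifiable on a subset of $\Theta$ if any two observationally equivalent members of that subset are equal.
\end{definition}

This is the sense in which \citet{pollanen2024} prove model identifiability. Like them, we call a function \textit{linear} if it has the form $x\mapsto ax+b$.

\subsection{Identifiability analysis}
\label{sec:identifiability}

Proposition~1 of \citet{pollanen2024} asserts identifiability on the set of parameters for which 1) each $\mu_Y(z,\cdot)$ is continuously differentiable, 2) each $\mu_Y(z,\cdot)$ has finitely many critical points, and 3) some $\mu_Y(z,\cdot)$ is not linear. That set is contained in
$$
\Theta_{\mathrm{nl}}=\{\theta\in\Theta:\ \mu_Y(z,\cdot)\text{ is not linear for at least one } z\},
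$$
so their theorem is a special case of part (i) below. Part (ii) adds that nonlinearity need only be assumed of the true parameter.

\begin{proposition}
\label{prop:identifiability}
(i) The model \eqref{eq:x}--\eqref{eq:laws} is identifiable on $\Theta_{\mathrm{nl}}$. (ii) No member of $\Theta_{\mathrm{nl}}$ is observationally equivalent to a member of $\Theta\setminus\Theta_{\mathrm{nl}}$.
\end{proposition}

\begin{proof}[Proof outline]
Appendix~\ref{app:proof} contains the complete proof. Suppose that $\theta$ and $\theta'$ are observationally equivalent with $\tau<\tau'$, and fix $z$. Cancelling the shared noise shows that the density $p(x,y)$ of $(X^*,Y)$ under $\theta$ is a Gaussian convolution in $x$. Each second difference of $\log p$ in $x$ therefore has a lower bound that does not depend on $y$. By Equation~\eqref{eq:y}, this second difference is a linear function of $y$, with slope proportional to the second difference of $\mu_Y(z,\cdot)$. The slope must vanish, so $\mu_Y(z,\cdot)$ is linear. A single $z$ with nonlinear regression thus forces $\tau=\tau'$. The two distributions of $(X^*,Y)$ then agree for every $z$, which gives (i). Part (ii) holds because $\mu_Y(z,\cdot)$ is linear exactly when $(X,Y)$ is jointly Gaussian given $Z=z$.
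\end{proof}

We note that the proposition covers regression functions excluded by conditions 1) and 2), such as ReLU networks, periodic functions and functions with a plateau. It places no condition on the growth of $\mu_Y$ or on the moments of $Y$. Moreover, the proof of (i) uses the Gaussianity of $X^*$ only to know that its conditional density is positive and continuous. It therefore applies unchanged when that density is an arbitrary unknown function with these two properties.

On the other hand, nonlinearity cannot be traded for variation of the slope. \citet{pollanen2024} hypothesize that a model that is linear for every $z$ is still identifiable if its slope takes several values, while remarking that the relevant equations may have two solutions. Two solutions do occur. Take any function $\beta(z)\in(0,1)$, put $w=1/(1-\beta^2)$ and $\mu_{X^*}=0$, and consider
$$
\begin{array}{c|cccc}
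 & \mu_Y(z,x^*) & \sigma^2_{X^*}(z) & \tau^2 & \sigma^2\\ \hline
\theta & \beta(z)\,x^* & w(z) & 1 & 2\\
\theta' & x^*/\beta(z) & w(z)-1 & 2 & 1
\end{array}
$$
Since $\beta^2w=w-1$, both parameters make $(X,Y)$ conditionally Gaussian with mean zero, both variances equal to $w+1$, and covariance $\beta w$. They are observationally equivalent however many values $\beta$ takes.

\section{Conclusion}

We proved that the CEME model is identifiable whenever its regression function is continuous in the treatment and nonlinear for one covariate value. The main step is one application of the Cauchy--Schwarz inequality. No case distinction is needed for nonmonotone regression functions, exceptional parametric families, or covariate values with linear regression.

A limitation is that the argument relies on both noise terms being Gaussian, as they are in the theorem of \citet{pollanen2024}. It does not reprove the result of \citet{schennach2013} for general noise distributions. A possible direction for future work is a quantitative version that relates the degree of nonlinearity to the accuracy with which $\tau$ can be estimated.

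\appendix

\section*{Appendix}

\section{Literature on related identifiability results}
\label{app:literature}

\textbf{Deconvolution with unknown noise.} \citet{gassiat2022} use complex analysis to identify a multivariate signal observed with noise that has independent components, and they apply this to errors-in-variables regression. They require the signal to have tails lighter than Gaussian, so their theorem does not cover the model \eqref{eq:x}--\eqref{eq:laws}.

\textbf{Deep latent variable models.} \citet{khemakhem2020} prove identifiability with an auxiliary variable, and \citet{kivva2022} do so without one for piecewise affine decoders. Both take the noise distribution as given, whereas here the main task is to determine it.

\textbf{Additive noise models.} \citet{hoyer2009} differentiate the joint log-density to identify the causal direction. \citet{rolland2022} use its diagonal second derivatives to find the leaves of a causal graph with nonlinear mechanisms and Gaussian noise. Equation~\eqref{eq:slope} below is a finite-difference form of the same computation. In those works, the variables are observed without error.

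\section{Proof of Proposition \ref{prop:identifiability}}
\label{app:proof}

Let $\theta,\theta'\in\Theta$ be observationally equivalent. For a given $z$, all distributions below are conditional on $Z=z$. We write $g=\mu_Y(z,\cdot)$ and $h=\mu'_Y(z,\cdot)$, and we denote the true treatment by $U$ under $\theta$ and by $V$ under $\theta'$. Let $f$ be the density of $U$, and let $\varphi_s$ be the density of $\N(0,s^2)$.

\begin{proof}[Proof of (i)]
Assume $\theta,\theta'\in\Theta_{\mathrm{nl}}$. By symmetry we may take $\tau\le\tau'$, and we put $\delta=\sqrt{\tau'^2-\tau^2}$. We may also take $\sigma,\sigma'>0$, because adding independent $\N(0,1)$ noise to $Y$ preserves observational equivalence and only increases both $\sigma^2$ and $\sigma'^2$ by one.

\medskip\noindent
\textit{Step 1: cancelling the shared noise.}
Let $\varepsilon\sim\N(0,\delta^2)$ be independent of $(V,\Delta Y')$. For every $z$,
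\begin{equation}
\big(U,\ g(U)+\Delta Y\big)\ \overset{d}{=}\ \big(V+\varepsilon,\ h(V)+\Delta Y'\big).
\label{eq:cancel}
\end{equation}
Indeed, adding independent $\N(0,\tau^2)$ noise to the first coordinate turns each side into the observed distribution of $(X,Y)$. This operation multiplies both characteristic functions by the same nowhere vanishing factor, so they were already equal.

\medskip\noindent
\textit{Step 2: $\tau=\tau'$.}
Suppose that $\delta>0$, and choose $z$ for which $g$ is not linear. Computing the density of each side of \eqref{eq:cancel} gives
\begin{equation}
p(x,y):=f(x)\,\varphi_\sigma\big(y-g(x)\big)
=\E\Big[\varphi_\delta(x-V)\,\varphi_{\sigma'}\big(y-h(V)\big)\Big].
\label{eq:density}
\end{equation}
This holds at every $(x,y)$, since both expressions are continuous, the second by bounded convergence.

Fix $x,r\in\R$. The Gaussian density satisfies $\varphi_\delta(u-r)\,\varphi_\delta(u+r)=e^{-r^2/\delta^2}\varphi_\delta(u)^2$ for all $u$. Applying the Cauchy--Schwarz inequality to the second expression in \eqref{eq:density} therefore gives
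\begin{equation}
p(x-r,y)\,p(x+r,y)\ \ge\ e^{-r^2/\delta^2}\,p(x,y)^2\qquad\text{for all } y\in\R.
\label{eq:cs}
\end{equation}
Now insert the first expression in \eqref{eq:density}, which is positive, and take logarithms. The terms in $y^2$ cancel, leaving
\begin{equation}
\frac{g(x-r)-2g(x)+g(x+r)}{\sigma^2}\;y+C\ \ge\ -\frac{r^2}{\delta^2}\qquad\text{for all } y\in\R,
\label{eq:slope}
\end{equation}
where $C$ is finite and does not depend on $y$. A linear function that is bounded below on $\R$ has slope zero. Hence $g(x-r)+g(x+r)=2g(x)$ for all $x$ and $r$. It follows that $g(x)=g(0)+(g(1)-g(0))\,x$ at the integers, then at the dyadic rationals, and by continuity everywhere. This contradicts the choice of $z$, so $\delta=0$.

\medskip\noindent
\textit{Step 3: the other parameters.}
Let $z$ be arbitrary. Equation~\eqref{eq:cancel} now holds with $\varepsilon=0$. Its first coordinates show that $U$ and $V$ have the same distribution, so $\mu_{X^*}(z)=\mu'_{X^*}(z)$ and $\sigma_{X^*}(z)=\sigma'_{X^*}(z)$. Since $f>0$, conditioning the second coordinate on the first gives $\N(g(x),\sigma^2)=\N(h(x),\sigma'^2)$ for Lebesgue-almost every $x$. Thus $\sigma=\sigma'$, and $g=h$ by continuity. Hence $\theta=\theta'$.
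\end{proof}

\begin{proof}[Proof of (ii)]
It suffices to show, for any observationally equivalent pair and any $z$, that $h$ is linear if $g$ is. If $g$ is linear, then $(X,Y)$ is jointly Gaussian. Dividing its characteristic function by that of $(\Delta X',\Delta Y')$ shows that $(V,h(V))$ has a characteristic function of the form $t\mapsto\exp(i\,m^\top t-t^\top\Sigma t/2)$, with $m$ real and $\Sigma$ real symmetric. Characteristic functions are bounded, so $\Sigma$ is positive semidefinite and $(V,h(V))$ is jointly Gaussian. Therefore $h(V)=\E[h(V)\mid V]$ is almost surely a linear function of $V$. As $V$ has a positive density and $h$ is continuous, $h$ is linear.
\end{proof}

\end{document}
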